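# Spurious Parametric Equilibria of Markov Potential Games Persist at Every Policy Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic games with continuous states are usually solved by restricting the agents to a parametric family of policies. We ask whether the Nash equilibria of the restricted game become approximate equilibria of the original game as the family grows. For the usual architectures they need not. For every $\varepsilon>0$ we give one cooperative three-agent game, with rewards in $[0,1]$ and a unique equilibrium, in which fully connected networks of every width and depth have an exact parametric equilibrium with Nash gap at least $1-\varepsilon$. The same game works for polynomials, Fourier features and regression trees, and three is the least number of agents for which a result of this generality holds. With $S$ binary state variables, the failure persists up to VC dimension $2^S/5$. The proof has two parts. Parametric equilibria are asymptotically correct in all games if and only if the families are asymptotically closed under composition. However, a shift-invariant family of finite capacity misses some product of two of its members by an absolute constant. We also give a five-agent game in which the failure involves no unvisited states, and we discuss how to test a learned equilibrium.

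## 1 Introduction

In a stochastic game, several agents control a common state, and each maximizes its own discounted return. A *closed-loop* policy maps states to actions. When the state is continuous these maps form an infinite-dimensional space, so in practice each agent optimizes over a parametric family.

Valcarcel Macua, Zazo and Zazo (2018) studied this restriction for *Markov potential games* (MPGs). They called an equilibrium of the restricted game a *parametric closed-loop Nash equilibrium* (PCL-NE), and proposed to find one by solving a single optimal control problem (OCP). They also suggested, without proof, that a PCL-NE of a sufficiently expressive family performs almost like an exact Nash equilibrium (NE). Later work has examined which games are MPGs (Hosseinirad et al., 2023; Guo and Zhang, 2023). Here we examine the suggestion itself: *for which growing families are all PCL-NE eventually approximate NE?*

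Universal approximation does not settle this. A best response depends on the other agents' policies, which become more complex as the family grows.

Restricted equilibria were studied by Bowling and Veloso (2004), who focused on existence. Convergence results are available for discretized games (Whitt, 1980) and for Bayesian games (Armantier et al., 2008; Guo et al., 2017; Heidekrüger et al., 2021). For one agent, Bhandari and Russo (2024) showed that closure under policy improvement, with further conditions, excludes bad stationary points. Closure assumptions of this kind can be lost when a class is enlarged (Chen and Jiang, 2019).

The closest negative results concern finite automata. Neyman (1985) and Papadimitriou and Yannakakis (1994) sustain cooperation in the finitely repeated prisoner's dilemma by exhausting the opponent's memory, and we borrow this idea. In their setting, the effect disappears from any fixed game once the automata are large enough. To our knowledge, no previous work gives a fixed game that defeats the standard architectures at all sizes, or a necessary and sufficient condition for convergence.

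**Summary of contributions.** We characterize the families whose PCL-NE are asymptotically correct (Theorem 1). We prove that standard architectures violate this condition by a margin independent of their size (Theorem 2). We then obtain two cooperative games with a unique NE in which all these architectures have almost maximally exploitable equilibria: *i)* one with three agents (Corollary 1), a number that cannot be reduced (Proposition 1); and *ii)* one with five agents and full exploration (Theorem 3).

## 2 Problem Setting for Growing Policy Families

Let $\mathbb X$ be $[0,1]^S$ or $\{0,1\}^S$, with uniform probability measure $\mu$. Unmarked integrals and $\|\cdot\|_1$ refer to $\mu$. A game may also have a start state $o$ and an absorbing terminal state $\dagger$ with zero reward. Put $\nu=\mu+\delta_o+\delta_\dagger$.

There are $N\ge2$ agents, each with actions in $[0,1]$. A *game* consists of continuous rewards $r_k(x,a)\in[0,1]$, a continuous transition density $p(y\mid x,a)$ with respect to $\nu$, a discount factor $\gamma\in(0,1)$, and an initial law, either $\delta_o$ or $\mu$. Policies are Borel maps from states to actions, identified when they agree $\nu$-almost everywhere outside $\dagger$. The value and the *Nash gap* of a profile $\pi$ are
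$$
V_k(\pi)=(1-\gamma)\,\mathbb E\sum_{i\ge0}\gamma^i r_k(x_i,\pi(x_i)),
\qquad
\operatorname{gap}(\pi)=\max_k\Big[\sup_{\pi_k'}V_k(\pi_k',\pi_{-k})-V_k(\pi)\Big].
$$
Both lie in $[0,1]$, and an NE is a profile with zero gap. A game is *cooperative* if all agents have the same reward. Such a game is an MPG for every policy family. A game is *polynomial* if its rewards and transition densities are polynomial on each part of the state space.

A *family* is a nonempty set $\Omega$ of Borel maps $\mathbb X\to[0,1]$. An agent restricted to $\Omega$ uses a member of $\Omega$ on $\mathbb X$. Its action at $o$ is one additional free parameter.

**Definition 1.** A profile of restricted policies is a *$\zeta$-PCL-NE* if no agent can gain more than $\zeta$ by a restricted deviation. It is a *PCL-NE* if $\zeta=0$.

Thus equilibria refer to a given initial law, as in the experiment of Valcarcel Macua et al. (2018). Their formal definition asks for optimality from all initial states at once. A restricted family may contain no such policy even for one agent (Singh et al., 1994), and we do not study that stronger notion.

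**Definition 2.** A sequence $(\Omega_n)$ is *consistent for $N$ agents* if, for every $N$-agent game and every $\varepsilon>0$, there are $n_0$ and $\zeta>0$ such that every $\zeta$-PCL-NE of $\Omega_n$ with $n\ge n_0$ has gap at most $\varepsilon$.

Theorem 1 applies to arbitrary families. The negative results concern families
$$
\Omega=\{\operatorname{clip}\circ F:F\in\mathcal F\},\qquad \operatorname{clip}(u)=\min\{1,\max\{0,u\}\},
$$
where $\mathcal F$ is a set of Borel functions $\mathbb R^S\to\mathbb R$ with the following properties.

**Assumption 1.** If $F\in\mathcal F$, then $x\mapsto\alpha F(Ax+\theta)+\beta$ belongs to $\mathcal F$ for all $\alpha,\beta\in\mathbb R$, all $\theta\in\mathbb R^S$, and all diagonal $A$ with entries in $\{-1,0,1\}$.

**Assumption 2.** For each $j\le S$, some $F\in\mathcal F$ satisfies $\mathbf 1\{F(x)>0\}=\mathbf 1\{x(j)>1/2\}$ for $\mu$-almost every $x$.

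**Assumption 3.** The sets $\{x\in\mathbb X:F(x)>0\}$ have finite VC dimension $D$. If $\mathbb X=\{0,1\}^S$, then $D\le2^S/5$.

Assumption 1 holds for networks whose first and last layers have unconstrained weights and biases. Assumption 2 says that a policy can see each state component.

On $[0,1]^S$, all three assumptions hold for fully connected ReLU, logistic or tanh networks of any given width and depth; see Bartlett et al. (2019) and Karpinski and Macintyre (1997) for the VC bounds. They also hold for algebraic or trigonometric polynomials of degree at most $n\ge1$, and for regression trees with at most $n\ge2$ leaves. A ReLU network with $P$ weights and $L$ layers has $D=O(PL\log P)$, so on $\{0,1\}^S$ it can escape Assumption 3 only by being exponentially large.

## 3 Standard Approach to Convergence

Three arguments are commonly used to pass from the restricted game to the original one.

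The first assumes that one family approximates *every* policy to a prescribed accuracy, and hence approximates every best response (Heidekrüger et al., 2021, Definition 2). The second takes a convergent subsequence of restricted equilibria and passes to the limit in the equilibrium inequalities (Armantier et al., 2008). The third applies when the unrestricted game has a potential $\Phi$. Then
$$
\operatorname{gap}(\pi)\le\sup\Phi-\Phi(\pi),
$$
so global solutions of the restricted OCP have vanishing gap whenever their values approach $\sup\Phi$.

Each argument has a limitation: *i)* on a continuous state space, a family of finite VC dimension cannot approximate all policies to high accuracy; *ii)* equilibria may oscillate faster as the family grows, and have no convergent subsequence; and *iii)* a PCL-NE need not maximize the potential. Our results leave the guarantee for global solutions of the OCP intact. They show that being a PCL-NE gives no such guarantee.

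## 4 Consistency of Parametric Equilibria

An approximate best response can be computed from the state and the others' current actions. This suggests the following quantity.

**Definition 3.** For continuous $T:\mathbb X\times[0,1]^{N-1}\to[0,1]$, the *composition defect* of $\Omega$ is
$$
\Delta(T,\Omega)=\sup_{f_1,\dots,f_{N-1}\in\Omega}\ \inf_{g\in\Omega}\ \big\|g-T(\cdot,f_1,\dots,f_{N-1})\big\|_1 .
$$

The defect decides consistency, and any failure can be amplified to almost the whole range of values (proof in Appendix A).

**Theorem 1.** *A sequence $(\Omega_n)$ is consistent for $N$ agents if and only if $\Delta(T,\Omega_n)\to0$ for every continuous $T$. If it is not consistent, then for every $\varepsilon\in(0,1)$ there is a cooperative polynomial $N$-agent game with a unique NE in which infinitely many $\Omega_n$ have a PCL-NE with gap at least $1-\varepsilon$.*

For example, let $\Omega_n$ consist of all policies that are constant on the cells of a fixed partition whose mesh tends to zero. Uniform continuity of $T$ gives $\Delta(T,\Omega_n)\to0$, so state aggregation is consistent for every $N$.

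A fixed partition is not invariant under shifts. The next theorem shows that shift invariance is incompatible with closure under even one multiplication (proof in Appendix B). Put $\delta_0=1/1400$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $T_\times(x,a_1,a_2)=a_1a_2$. Then*
$$
\Delta(T_\times,\Omega)>\delta_0 .
$$
*If $\mathbb X=[0,1]^S$, then $\Delta(T_\times,\Omega)\ge1/168$.*

In particular, making the cell boundaries of an aggregation trainable enlarges the family but destroys consistency for $N\ge3$. Since $\delta_0$ is absolute, one game serves for all architectures.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is a cooperative polynomial game with three agents such that:*

*i) its only NE is the constant profile $(1,1,1)$, whose value is at least $1-\varepsilon$;*

*ii) every family satisfying Assumptions 1–3 has a PCL-NE with value at most $\varepsilon$ and gap at least $1-\varepsilon$.*

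This follows from Theorem 2 and Lemma 2 in Appendix A, with $T=T_\times$ and $\delta=\delta_0$. Every one of these families represents the true equilibrium exactly, so the failure is not an error in approximating it.

Giving the agents different architectures does not help. Let $\Omega^1,\Omega^2,\Omega^3$ satisfy the assumptions. Suppose that each approximates, within $\delta$, all products of a member of each of the other two. Taking one factor equal to $1$ shows that members of $\Omega^1$ are within $\delta$ of both $\Omega^2$ and $\Omega^3$. Hence $\Delta(T_\times,\Omega^1)\le3\delta$, and so $\delta>\delta_0/3$. The game of Lemma 2, built with $\delta_0/3$, therefore has a bad PCL-NE for some assignment of the roles.

In Corollary 1, one agent declines to enter $\mathbb X$ because the other two would behave too intricately there. Those two have no reason to simplify, since $\mathbb X$ is never reached. The next result shows that neither unvisited states nor this indifference is essential (proof in Appendix C). Let $\overline\Omega$ be the closure of $\Omega$ in $L^1(\mu)$.

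**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a cooperative polynomial game with five agents, in which the state is drawn from $\mu$ at every step until termination, such that:*

*i) its only NE is the constant profile $(1,\dots,1)$, whose value is $1$;*

*ii) for every family satisfying Assumptions 1–3, $\overline\Omega$ has a PCL-NE with value below $\varepsilon$ and gap above $1-\varepsilon$, in which four agents play their unique best responses among all policies;*

*iii) for every $\zeta>0$, $\Omega$ itself has a $\zeta$-PCL-NE with the same bounds on value and gap.*

We finish by showing that Corollary 1 needs three agents (proof in Appendix D).

**Proposition 1.** *On $\mathbb X=[0,1]$, the step functions with at most $n\ge2$ pieces satisfy Assumptions 1–3 and form a sequence that is consistent for two agents.*

## 5 Example: Testing an Equilibrium of ReLU Networks

A learned profile is often tested by freezing all agents but one and retraining that agent; see, e.g., Seier et al. (2026). We show that the test can fail with two agents, perfect optimization, and a test network that is wider by any fixed factor.

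Let $\mathbb X=[0,1]$ and fix integers $L,K\ge1$. Let $\Omega_W$ consist of the clipped ReLU networks with $L$ hidden layers of width $W$. We use the sawtooth construction and piece counting of Telgarsky (2016). The one-layer network
$$
x\mapsto Wx_++2W\sum_{j=1}^{W-1}(-1)^j(x-j/W)_+
$$
maps each of $W$ equal intervals affinely onto $[0,1]$. Its $L$-fold composition $z\in\Omega_W$ does the same on $M=W^L$ intervals.

A hidden layer of width $KW$ multiplies the number of affine pieces by at most $KW+1$, and clipping multiplies it by at most $3$. Hence, for any $g\in\Omega_{KW}$, both $g$ and $z$ are affine on each interval of a partition into at most $CM$ intervals, where $C=3(K+1)^L+1$.

On such an interval, of length $\ell$, the function $z^2-g$ is a quadratic with leading coefficient $M^2$. Integrate it against the function equal to $-1$ on the middle half and $+1$ on the rest. The affine terms vanish, and the result is $M^2\ell^3/16$. By convexity,
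$$
\|g-z^2\|_1\ge\frac{M^2}{16}\sum\ell^3\ge\frac1{16C^2}.
$$
Now apply Lemma 2 with $T(x,a_1)=a_1^2$. It gives one two-agent game in which, for every $W$, some profile in $\Omega_W$ has gap at least $1-\varepsilon$ and admits no profitable deviation in $\Omega_{KW}$.

Lemma 1 provides a remedy: give the test network the frozen agents' actions as additional inputs. Each of the finitely many maps in that lemma can be uniformly approximated by a network with one hidden layer. A test network whose size depends only on the game and on $\varepsilon$ can therefore represent an $\varepsilon$-best response, however large the frozen networks are.

## 6 Conclusions

Parametric equilibria are reliable in all games exactly when the family is asymptotically closed under composition. Fixed state aggregation has this property. Standard shift-invariant architectures on continuous states miss it by a constant at every size, and so have spurious equilibria even in cooperative games with a unique NE.

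These are existence results. The true equilibrium is also a PCL-NE in Corollary 1 and Theorem 3, and we have not determined how often a learning algorithm reaches a spurious one. We also leave open whether every sequence that is consistent for three agents must be asymptotically a state aggregation.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *For every game and $\varepsilon>0$ there are $\rho>0$ and a finite set $\mathcal T$ of continuous maps $\mathbb X\times[0,1]^{N-1}\to[0,1]$ with the following property. For every profile $\pi$ and agent $k$, there is $T\in\mathcal T$ such that every $g:\mathbb X\to[0,1]$ with $\|g-T(\cdot,\pi_{-k})\|_1\le\rho$, completed by a suitable action at $o$, is an $\varepsilon$-best response to $\pi_{-k}$.*

*Proof.* Let $M=\max\{1,\sup p\}$ and $\xi=\varepsilon(1-\gamma)/(6M)$. For Borel $v$ with values in $[0,1]$, put
$$
Q_{k,v}(x,a)=(1-\gamma)r_k(x,a)+\gamma\int v(y)\,p(y\mid x,a)\,\nu(dy).
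$$
These functions are uniformly equicontinuous. Choose $h$, with $1/h$ an integer, such that each varies by at most $\xi$ between points of $\mathbb X\times[0,1]^N$ at sup-distance at most $h$.

Let $m=S+N-1$, and take an integer $J\ge m/\xi$. For $0\le j<J$, cut $\mathbb X\times[0,1]^{N-1}$ by the hyperplanes on which some coordinate lies in $h(\mathbb Z+j/J)$. The *core* of a cell consists of its points at distance at least $h/(3J)$ from these hyperplanes. Each coordinate of a point is closer than this to at most one of the $J$ grids. Hence each point lies outside the cores for at most $m$ grids.

For every grid and every assignment of values in $\{0,h,\dots,1\}$ to its nonempty cores, choose a continuous extension with values in $[0,1]$. These extensions form $\mathcal T$. Put $\rho=h\xi$.

Now fix $\pi$ and $k$. By contraction, there is a unique Borel $v$ with values in $[0,1]$ satisfying
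$$
v(x)=\max_{a_k}Q_{k,v}(x,a_k,\pi_{-k}(x)).
$$
It bounds the value of every response from above. By averaging over the grids, for one of them $(x,\pi_{-k}(x))$ lies in a core outside a set of $\mu$-measure at most $\xi$. On each core of that grid, choose the action in $\{0,h,\dots,1\}$ that maximizes $Q_{k,v}$ at one point of the core. This action is $3\xi$-optimal throughout the core. Let $T$ be the corresponding extension.

Given $g$ as in the statement, complete it by a maximizing action at $o$. Put
$$
\ell(x)=v(x)-Q_{k,v}(x,g(x),\pi_{-k}(x))\in[0,1],
$$
which vanishes at $o$ and $\dagger$. By Markov's inequality, $|g-T(\cdot,\pi_{-k})|>h$ on a set of measure at most $\xi$. Outside the two exceptional sets we have $\ell\le4\xi$, so $\int\ell\le6\xi$.

Under $(g,\pi_{-k})$, the law of every $x_i$ has density at most $M$ on $\mathbb X$. Telescoping gives
$$
\mathbb E\,v(x_0)-V_k(g,\pi_{-k})=\sum_{i\ge0}\gamma^i\,\mathbb E\,\ell(x_i)\le\frac{6M\xi}{1-\gamma}=\varepsilon.\qquad\blacksquare
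$$

**Lemma 2.** *Let $T:\mathbb X\times[0,1]^{N-1}\to[0,1]$ be a polynomial, and let $\delta,\varepsilon\in(0,1)$. There is a cooperative polynomial game, depending only on these data, with the following properties.*

*i) It has a unique NE, whose value is at least $1-\varepsilon$. In it all agents play $1$, except that agent $N$ plays $T(x,1,\dots,1)$ on $\mathbb X$.*

*ii) Suppose that $\|g-T(\cdot,f_1,\dots,f_{N-1})\|_1\ge\delta$ for every $g$ in a family $\mathcal D$. Let each agent $k<N$ play $f_k$ on $\mathbb X$ and $1$ at $o$. Let agent $N$ play any member of $\mathcal D$ on $\mathbb X$ and $0$ at $o$. Then no agent $k<N$ has a profitable deviation, and agent $N$ has none within $\mathcal D$. The value is at most $\varepsilon$ and the gap is at least $1-\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/3$, and choose $\gamma\in[1-\eta,1)$ so that
$$
\frac{1-\gamma}{1-\gamma+\gamma\delta^2}\le\eta.\tag{1}
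$$
Let $\bar a$ be the average of $a_1,\dots,a_{N-1}$. The game starts at $o$.

- At $o$, the reward is $\eta\bar a$. With probability $a_N$ the next state is drawn from $\mu$. Otherwise it is $o$.
- At $x\in\mathbb X$, the reward is $r=1-\eta+\eta\bar a$. The game terminates with probability $\tau=(a_N-T(x,a_1,\dots,a_{N-1}))^2$. Otherwise the next state is drawn from $\mu$.

Write $q=\pi_N(o)$. The values from $\mu$ and from $o$ are, respectively,
$$
U=\frac{(1-\gamma)\int r}{1-\gamma+\gamma\int\tau},
\qquad
V=\frac{(1-\gamma)\eta\,\bar a(o)+\gamma qU}{1-\gamma+\gamma q}.\tag{2}
$$

*Part i).* Agent $N$ does not affect $\int r$, and $\int r\ge1-\eta>\eta$. By (2), its unique best response has $q=1$ and $\tau=0$ almost everywhere.

At an NE, each agent $k<N$ must play $1$ at $o$. If it replaces $\pi_k$ on $\mathbb X$ by $\pi_k+s(1-\pi_k)$, then $\int\tau=O(s^2)$, whereas $\int r$ increases by $\frac{s\eta}{N-1}\int(1-\pi_k)$. This is profitable for small $s>0$ unless $\pi_k=1$ almost everywhere.

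Only the stated profile remains. It maximizes $V$, so it is an NE, and its value is at least $\gamma\ge1-\varepsilon$.

*Part ii).* The profile stays at $o$ and has value $\eta$. No agent $k<N$ can leave $o$ or raise the reward there. Any deviation of agent $N$ within $\mathcal D$ has $\int\tau\ge\delta^2$ by Jensen's inequality. Then (1) and (2) give $U\le\eta$ and $V\le\eta$.

The unrestricted best response of agent $N$ earns at least $\gamma(1-\eta)\ge1-2\eta$. Hence the gap is at least $1-3\eta=1-\varepsilon$. $\blacksquare$

*Proof of Theorem 1.* Suppose that all defects tend to zero, and apply Lemma 1. For large $n$ we have $\Delta(T,\Omega_n)<\rho$ for all $T\in\mathcal T$. Thus $\Omega_n$ contains an $\varepsilon$-best response to every restricted profile, and every $\zeta$-PCL-NE has gap at most $\varepsilon+\zeta$. This proves consistency.

Conversely, suppose that $\limsup_n\Delta(T,\Omega_n)>0$ for some $T$. The defect is $1$-Lipschitz in $T$ for the sup norm. By Bernstein approximation, we may therefore take $T$ to be a polynomial with values in $[0,1]$. Choose $\delta>0$ such that $\Delta(T,\Omega_n)>\delta$ infinitely often. For those $n$, Lemma 2 with $\mathcal D=\Omega_n$ gives the asserted equilibria, all in the same game. $\blacksquare$

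## Appendix B. Proof of Theorem 2

**Reduction to binary policies.** Let $\mathcal B$ consist of the functions $\mathbf 1\{F>0\}$ and $\mathbf 1\{F\le0\}$ with $F\in\mathcal F$. For a Borel function $t$ with values in $\{0,1\}$, put
$$
d(t)=\inf_{f\in\mathcal B}\|t-f\|_1,\qquad \delta=\sup_{f_1,f_2\in\mathcal B}d(f_1f_2).
$$
Members of $\mathcal B$ are pointwise limits of $\operatorname{clip}(nF)$ or $\operatorname{clip}(1-nF)$, so $\mathcal B\subset\overline\Omega$. Conversely, $\mathbf 1\{g>s\}\in\mathcal B$ for $g\in\Omega$ and $0<s<1$. Therefore
$$
\|g-t\|_1=\int_0^1\big\|\mathbf 1\{g>s\}-t\big\|_1\,ds\ge d(t).\tag{3}
$$
It follows that $\Delta(T_\times,\Omega)\ge\delta$, and it suffices to bound $\delta$.

Suppose that a circuit with $q$ two-input AND gates and any number of negations computes $t$ from members of $\mathcal B$. Then
$$
d(t)\le q\delta.\tag{4}
$$
Indeed, fix $\xi>0$ and process the gates in order. Replace each AND gate's output by a member of $\mathcal B$ within $\delta+\xi$ of the product of its already replaced inputs. Outside the union of the $q$ error sets, every gate is correct. Letting $\xi\to0$ proves (4).

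Exclusive or, written $\oplus$, uses three AND gates. Selecting one of two bits according to a third also uses three. A majority of three bits uses four.

**Continuous states.** We find a scale at which members of $\mathcal B$ change value with probability at most $1/6$, and then combine two members to exceed this.

For $0\le h\le1/7$, let $x$ be uniform on $[0,1-h]\times[0,1]^{S-1}$, and let $e_1$ be the first basis vector. Define
$$
s_h(t)=\Pr[t(x)\ne t(x+he_1)],\qquad \omega(h)=\sup_{f\in\mathcal B}s_h(f).
$$
For binary $t$ and $t'$,
$$
|s_h(t)-s_h(t')|\le\frac{2\|t-t'\|_1}{1-h}.\tag{5}
$$
Each map $h\mapsto s_h(t)$ is continuous, by continuity of translation in $L^1$. A class of sets of finite VC dimension is totally bounded in $L^1$ of any probability measure (Dudley, 1978), so $\mathcal B$ is totally bounded. By (5), $\omega$ is a uniform limit of maxima of finitely many continuous functions. Hence it is continuous.

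We have $\omega(0)=0$, and Assumption 2 gives $\omega(1/7)\ge1/6$. Fix $h\le1/7$ with $\omega(h)=1/6$, and put $\ell=1-h$.

Choose $f\in\mathcal B$ with $\sigma=s_h(f)$ arbitrarily close to $1/6$. The number $s_h(f)$ is an average over lines parallel to $e_1$, and Assumption 1 allows us to freeze the other coordinates. We may therefore assume that $f$ depends only on the first coordinate. Let
$$
E=\{u\in\mathbb R:f(u)\ne f(u+h)\}.
$$
Then $|E\cap[0,\ell]|=\sigma\ell$. Since all translates of $f$ belong to $\mathcal B$, every interval of length $\ell$ meets $E$ in measure at most $\ell/6$.

Take $\theta$ uniform on $[-\ell,\ell]$. For $u\in[0,\ell]$, the interval $[u-\ell,u+\ell]$ contains $[0,\ell]$, so
$$
\frac\sigma2\le\Pr[u+\theta\in E]\le\frac16 .
$$
The function $t_\theta=f\oplus f(\cdot+\theta)$ differs at $u$ and $u+h$ precisely when exactly one of $u$ and $u+\theta$ lies in $E$. Consequently,
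$$
\mathbb E\,s_h(t_\theta)\ge\frac56\,\sigma+(1-\sigma)\frac\sigma2 .
$$
As $\sigma\to1/6$, the right side tends to $1/6+1/24$.

On the other hand, (4) gives $d(t_\theta)\le3\delta$ for every $\theta$. By (5),
$$
s_h(t_\theta)\le\frac16+\frac{6\delta}{\ell}\le\frac16+7\delta .
$$
Hence $\delta\ge1/168$.

**Binary states.** Here we use random self-correction (Blum et al., 1993) and majority voting (von Neumann, 1956). Razborov (1989) used a related argument to bound the power of the approximation method for circuits. In our setting, symmetry keeps the error from accumulating with $S$.

Suppose that $\delta\le\delta_0$, and regard $\mathcal B$ as a finite set of functions on $\mathbb X$. Let $\mathcal H_j$ be the set of all binary functions of the first $j$ coordinates, and put $\epsilon_j=\max_{t\in\mathcal H_j}d(t)$. Constants belong to $\mathcal B$, so $\epsilon_0=0$. We claim that
$$
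\epsilon_{j+1}\le12\epsilon_j^2+29\delta.\tag{6}
$$

For $t\in\mathcal H_j$, let $B_t$ be chosen uniformly among the members of $\mathcal B$ nearest to $t$. Let $R$ be uniform on $\mathcal H_j$. Coordinate flips preserve $\mathcal B$, $\mathcal H_j$ and $\mu$, and they act transitively on $\mathbb X$. Thus $\Pr[B_R(x)\ne R(x)]$ does not depend on $x$, and it equals $\mathbb E\,d(R)\le\epsilon_j$.

For fixed $t\in\mathcal H_j$, the function $R\oplus t$ is also uniform. Hence $B_R\oplus B_{R\oplus t}$ differs from $t$, at each given state, with probability at most $2\epsilon_j$. The majority of three independent copies errs there with probability at most $3(2\epsilon_j)^2=12\epsilon_j^2$.

Given $t\in\mathcal H_{j+1}$, apply this construction to its two restrictions $x(j+1)=0$ and $x(j+1)=1$. Select between the results using $x(j+1)$, which belongs to $\mathcal B$ by Assumption 2. At each state only one branch matters, so some realization is within $12\epsilon_j^2$ of $t$. The circuit has $2(3\cdot3+4)+3=29$ AND gates, and (4) proves (6).

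Since $12(58\delta)^2\le29\delta$ for $\delta\le1/1392$, induction gives $\epsilon_S\le58\delta<1/24$. Thus Hamming balls of relative radius $1/24$ around $\mathcal B$ cover all binary functions on the $M=2^S$ states.

Let $H_2$ be the binary entropy. Each ball has at most $2^{H_2(1/24)M}$ elements. On a finite state space, $\{F\le0\}=\{\beta-F>0\}$ for small $\beta>0$, so $\mathcal B$ has VC dimension $D\le M/5$. The Sauer–Shelah lemma gives
$$
|\mathcal B|\le\sum_{i\le D}\binom Mi\le2^{H_2(1/5)M}.
$$
Counting now yields $1\le H_2(1/24)+H_2(1/5)<0.26+0.73$, a contradiction. Hence $\delta>\delta_0$. $\blacksquare$

## Appendix C. Proof of Theorem 3

Call the five actions $a_1,b_1,a_2,b_2,c$. Put
$$
\lambda=\frac{\varepsilon\delta_0^2}{2},\qquad \gamma=\frac{17}{17+\lambda},\qquad s(b)=3b^2-2b^3,
$$
and define
$$
r=1-\frac\lambda2\sum_{j=1}^2a_j(1-a_j),
$$
$$
H=\big(c-s(b_1)s(b_2)\big)^2+7\sum_{j=1}^2(a_j-b_j)^2+\lambda^2\sum_{j=1}^2(1-a_j).
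$$
The initial state has law $\mu$, and the common reward is $r$. After each step, the game terminates with probability $H/17\in[0,1]$. Otherwise it draws a new state from $\mu$. The value is
$$
V(\pi)=\frac{\lambda\int r}{\lambda+\int H}>0.\tag{7}
$$

Fix $\pi$ and write $V=V(\pi)$. By (7), $V(\pi')-V$ has the same sign as $\int[\Psi(\pi')-\Psi(\pi)]$, where $\Psi=\lambda r/V-H$. Up to an additive constant,
$$
\Psi=-\big(c-s(b_1)s(b_2)\big)^2-7\sum_j(a_j-b_j)^2+\lambda^2\sum_j\phi(a_j),
\qquad
\phi(a)=a-\frac{a(1-a)}{2V}.
$$

*Part i).* Let $\pi$ be an NE. Consider deviations to a rational action on the set of states where that action increases $\Psi$. They show that $\pi(x)$ maximizes $\Psi$ in each coordinate separately, for almost every $x$. In particular, $c=s(b_1)s(b_2)$.

Comparing $a_j$ with the alternative action $b_j$ gives
$$
7(a_j-b_j)^2\le\lambda^2\big(\phi(a_j)-\phi(b_j)\big)\le\lambda^2\Big(1+\frac1{8V}\Big).
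$$
Hence $H\le4\lambda^2+\lambda^2/(4V)$. Since $r\ge1-\lambda/4$, equation (7) yields
$$
V\ge\frac{1-\lambda/2}{1+4\lambda}>\frac12 .
$$
Therefore $\phi'>0$ on $[0,1]$. At $\pi(x)$ we have
$$
\partial_{a_j}\Psi=-14(a_j-b_j)+\lambda^2\phi'(a_j),\qquad
\partial_{b_j}\Psi=14(a_j-b_j).
$$
If $a_j<1$, then $\partial_{a_j}\Psi\le0$, so $b_j<a_j$. Increasing $b_j$ is then feasible and profitable, a contradiction. Thus $a_j=1$. The second derivative displayed then forces $b_j=1$, and so $c=1$. This profile has value $1$, so it is an NE.

*Part ii).* By Appendix B, there are $f_1,f_2\in\mathcal B\subset\overline\Omega$ with $d(f_1f_2)>\delta_0$. By (3) and Jensen's inequality,
$$
\int(g-f_1f_2)^2\ge\delta_0^2\qquad\text{for all }g\in\overline\Omega.\tag{8}
$$
Every member of $\Omega$ is uniformly within $1/m$ of an average of $m$ of its threshold functions. Since $\mathcal B$ is totally bounded, $\overline\Omega$ is compact. Choose $g\in\overline\Omega$ minimizing the integral in (8).

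Consider the profile $a_j=b_j=f_j$, $c=g$. By (7), the fifth agent is optimal within $\overline\Omega$. Also $V\le\lambda/\delta_0^2=\varepsilon/2<1/2$.

Suppose that one of the other agents moves its action at $x$ a distance $u>0$ from $f_j(x)\in\{0,1\}$.

- If $b_j$ moves, then $s(b_j)$ changes by at most $3u^2$. The first square in $\Psi$ changes by at most $6u^2$, so $\Psi$ falls by at least $u^2$.
- If $a_j$ moves from $1$, then $\phi(1-u)\le\phi(1)$, so $\Psi$ falls by at least $7u^2$.
- If $a_j$ moves from $0$, then $V<1/2$ gives $\phi(u)-\phi(0)\le u^2$, so $\Psi$ falls by at least $(7-\lambda^2)u^2$.

Each of these four agents therefore plays its unique unrestricted best response, and the profile is a PCL-NE of $\overline\Omega$.

By playing $f_1f_2$, the fifth agent would obtain at least $1/(1+2\lambda)\ge1-2\lambda$. The gap is thus at least $1-2\lambda-\varepsilon/2>1-\varepsilon$.

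*Part iii).* By (7), $V$ is Lipschitz in the policies for the $L^1$ norm. The same is then true of the restricted and unrestricted gaps. It suffices to approximate the five policies of part ii) closely enough by members of $\Omega$. $\blacksquare$

## Appendix D. Proof of Proposition 1

Let $\mathcal F_n$ consist of the functions on $\mathbb R$ that are constant on each interval of some partition into at most $n$ intervals. Assumptions 1 and 2 are immediate. No member has alternating signs on $n+1$ ordered points, so $D\le n$.

Fix a continuous $T:[0,1]^2\to[0,1]$ and $\xi>0$. Choose $J$ such that, for every $a$, the function $T(\cdot,a)$ varies by at most $\xi$ on intervals of length $1/J$. For $f\in\Omega_n$, the function $T(\cdot,f)$ is then uniformly within $\xi$ of a step function with values in $[0,1]$ and with $n'\le n+J$ pieces.

If $n'>n$, absorb the $n'-n$ shortest pieces into neighbouring retained pieces. This changes the function on a set of measure at most $(n'-n)/n'\le J/n$ and produces a member of $\Omega_n$. Hence $\Delta(T,\Omega_n)\le\xi+J/n$. Since $\xi$ is arbitrary, the defect tends to zero, and Theorem 1 gives consistency for two agents. $\blacksquare$
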